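# How fast do Gaussian-smoothed Wasserstein distances converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding Gaussian noise before comparing two distributions is a standard way to remove the dimension from the convergence rate of Wasserstein distances. However, the resulting rate is not always parametric, and the known constants grow exponentially with the dimension. For sub-Gaussian data, we determine the minimax exponent for every order $p$ and every dimension $d$. Outside the parametric range, it was known for $p=2$ and $d=1$. We then compute the error in $W_1$ jointly in the dimension and the sample size, and locate the sample size at which convergence begins.

## 1 Introduction

Many learning procedures compare a model with a distribution that is only seen through samples. Wasserstein distances suit this task because they reflect the geometry of the data. Their weakness is statistical: in dimension $d$, the empirical measure of $n$ points typically lies at distance $n^{-1/d}$ from the truth.

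One remedy is to convolve both distributions with a Gaussian. For $W_1$, this restores the rate $n^{-1/2}$ in any dimension. Two questions remain. For larger orders, moving mass through a region of low density is expensive, and the rate can be slower than $n^{-1/2}$. What is it then? And how many samples does it take before a dimension-free rate describes the actual error? This paper studies both questions for sub-Gaussian data.

**Related work.** Smoothed distances were analyzed in [1, 2], where the parametric rate for $W_1$ was proved with a constant $e^{O(d)}$. General orders were treated in [3, 4, 5], through sufficient conditions for the parametric rate or through slower upper bounds. The closest work is that of Block, Jia, Polyanskiy and Rakhlin [6]. They found how much smoothing makes $W_2$ parametric, and computed the exponent under lighter smoothing in dimension one. To our knowledge, this exponent has remained open in higher dimension, and for other orders even on the line.

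In total variation, approximating a noisy distribution by a finite mixture is known as soft covering [7, 8]. Its exponent was determined for a fixed input law on a finite alphabet in [9]. Entropic regularization is a different remedy, for which joint bounds in the sample size and the regularization appear in [10, 11].

**Contributions.** Our results are of two kinds.

- We find the minimax exponent for every order and every dimension. It is governed by one explicit critical order, and the empirical measure attains it.
- We determine the worst-case error of the empirical measure in $W_1$ for all $(n,d)$, up to factors polynomial in $d$ and $\log n$. For every order, convergence starts at a sharp exponential sample size. Under light smoothing no method starts earlier, even to estimate a single distance. Under heavy smoothing, another estimator needs exponentially fewer samples.

Complete proofs are given in the appendices.

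## 2 The Convergence Exponent

This section recalls the available guarantees, then gives the exact exponent.

### 2.1 Known Guarantees

Let $1\le p<\infty$ and $\gamma_\sigma=N(0,\sigma^2I_d)$. The smoothed distance is
$$W_p^\sigma(P,Q)=W_p(P*\gamma_\sigma,\,Q*\gamma_\sigma).$$
We observe $n\ge2$ independent samples from $P$, with empirical measure $P_n$.

**Assumption 1.** The law $P$ belongs to the class $\mathcal G$ of $K$-sub-Gaussian laws on $\mathbb R^d$:
$$\mathbb E\,e^{\langle t,X-\mathbb EX\rangle}\le e^{K^2|t|^2/2}\qquad\text{for all }t\in\mathbb R^d.$$

We consider the error of the empirical measure, of the best estimator of the smoothed law, and of the best estimator of the distance to a known reference:
$$\mathcal E_p=\sup_{P\in\mathcal G}\mathbb E\,W_p^\sigma(P_n,P),\qquad
\mathcal M_p=\inf_{\hat\mu}\sup_{P\in\mathcal G}\mathbb E\,W_p(\hat\mu,P*\gamma_\sigma),$$
$$\mathcal D_p=\sup_{Q\in\mathcal G}\ \inf_{\hat W}\ \sup_{P\in\mathcal G}\mathbb E\,|\hat W-W_p^\sigma(P,Q)|.$$
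The triangle inequality gives $\mathcal D_p\le\mathcal M_p\le\mathcal E_p$.

Write $s=K^2/\sigma^2$ for the signal-to-noise ratio. At fixed $s$, all three risks are proportional to $\sigma$, so we take $\sigma=1$. Unless stated otherwise, the positive constants $c,C$ depend only on $(p,s)$.

**Theorem 1 (Known rates [1, 3, 6]).** Fix $d$. Under Assumption 1, $\mathbb EW_p^\sigma(P_n,P)=O(n^{-1/2})$ if $p<1+1/(2s)$, or if $p=2$ and $s<1$. If $p=2$, $s>1$ and $d=1$, the worst-case rate is $n^{-\alpha+o(1)}$ with $\alpha=(1+s)^2/(4(1+s^2))$.

Our proofs do not use Theorem 1.

**Why can the rate slow down?** Consider a small cluster far from the bulk of the data. Its empirical weight fluctuates, and the excess mass must cross the gap between the cluster and the bulk. If smoothing fills the gap, a slight shift of many particles is enough. Otherwise, a few particles must move much farther, which large orders $p$ penalize heavily.

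### 2.2 A Critical Order

Define
$$p_*=\begin{cases}1+\dfrac{2s}{1+s^2}&\text{if }s\ge1,\\[2mm]1+\dfrac{1+s^2}{2s}&\text{if }s\le1.\end{cases}$$

**Theorem 2 (Exact exponent).** Let $d\ge1$ and $n\ge2$. If $p<p_*$, then
$$c\,n^{-1/2}\le\mathcal D_p\le\mathcal E_p\le C^d\,n^{-1/2}.$$
If $p\ge p_*$, then
$$\frac{c}{\log n}\,n^{-p_*/(2p)}\le\mathcal D_p\le\mathcal E_p\le\Big(2+\frac{\log n}{d}\Big)^{Cd}n^{-p_*/(2p)}.$$

*Proof sketch (details in Appendix A).* We route each fluctuation along a segment to the mean. The density along the segment is bounded below by interpolating between the contribution of the bulk and that of the fluctuating region itself. This gives the parametric rate for all $p<p_*$, and larger orders follow from Hölder's inequality. The slow lower bounds compare two laws with at most three atoms.

All three risks are therefore $n^{-\min\{1/2,\ p_*/(2p)\}+o(1)}$, in fixed dimension and more generally when $d=o(\log n)$. For $p=2$, the one-dimensional exponent of [6] holds in every dimension and is minimax optimal. The table compares the two theorems.

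| $K/\sigma$ | Parametric by Theorem 1 | Critical order $p_*$ | Exponent for $p\ge p_*$ |
|---|---|---|---|
| $2$ | $p<9/8$ | $25/17$ | $25/(34p)$ |
| $1$ | $p<3/2$ | $2$ | $1/p$ |
| $1/2$ | $p<3$ | $25/8$ | $25/(16p)$ |

## 3 Sharp Picture in High Dimension

When $d$ is comparable to $\log n$, a factor $C^d$ changes the exponent. This section describes that regime.

### 3.1 The Whole Error Curve

Define
$$\Psi=\min_{1\le\lambda\le2}\left(\frac{(1+\lambda s)^{d/2}}{n}\right)^{1-1/\lambda}.$$

**Theorem 3 (Joint dependence on $n$ and $d$).** For all $d\ge1$ and $n\ge2$,
$$\mathcal E_p\le C\sqrt{d+\log n}\;\Psi^{1/p}\qquad\text{and}\qquad\mathcal E_1\ge\frac{c\,\Psi}{d}.$$
If $s>e-1$, then also $\mathcal M_1\ge c\,\Psi/(d+\log n)^3$.

*Proof sketch (details in Appendices B.1 and B.3).* The quantity $\Psi$ is the soft-covering expression of [9], evaluated at a Gaussian input. We show that no sub-Gaussian input is worse. For the minimax bound, we draw $2n$ Gaussian atoms, of which the learner sees at most half. When $s>e-1$, the atoms that matter can be assembled into a law satisfying Assumption 1.

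The curve $\Psi$ has three parts.

- *Plateau.* For $n\le(1+s)^{d/2}$, we have $\Psi=1$.
- *Intermediate regime.* The slope of $\log\Psi$ against $\log n$ then moves continuously from $0$ to $-1/2$.
- *Parametric regime.* For $n\ge\big((1+2s)e^{2s/(1+2s)}\big)^{d/2}$, we have $\Psi=(1+2s)^{d/4}n^{-1/2}$.

The last formula identifies the base of the exponential constant in the parametric rate for $W_1$.

### 3.2 The Onset of Convergence

The end of the plateau is a sharp threshold, and it is the same for every order. The trivial estimator $N(X_1,I_d)$ has error $O(\sqrt d)$, which gives the scale for comparison.

**Theorem 4 (Sharp threshold).** Fix $\rho>0$, let $n=\lceil e^{\rho d}\rceil$, and let $d$ be large enough. Constants may also depend on $\rho$.

1. If $\rho>\frac12\log(1+s)$, then $\mathcal E_p\le e^{-cd}$.
2. If $\rho<\frac12\log(1+s)$, then $\mathcal E_p\ge c\sqrt d$. If moreover $s>e-1$, then $\mathcal D_p\ge c\sqrt d$.

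The threshold is the capacity of the Gaussian channel, as it is for soft covering in total variation. For $s>e-1$, it binds every procedure, including those that only estimate the number $W_p^\sigma(P,Q)$.

### 3.3 Heavy Smoothing

The minimax statements above require some lower bound on $s$.

**Theorem 5 (Beating the empirical measure).**

1. For every $s>0$, we have $\mathcal M_p\ge1/4$ whenever $\log(2n)\le\dfrac{s^2d}{8(4+s)^2}$.
2. If $s\le1/4$ and $\log n\ge25\,s^2\log(1/s)\,d$, then $\mathcal M_p\le Ce^{-cd}$.

Exponentially many samples are thus necessary at every fixed level of smoothing. For small $s$, the optimal exponent is of order $s^2$ up to a logarithm, while the empirical measure needs an exponent close to $s/2$. In particular, the empirical measure is exponentially suboptimal when $\sigma\ge20K$. The better estimator keeps only low-degree Hermite coefficients.

## 4 Conclusion

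For sub-Gaussian data, Gaussian smoothing gives a convergence exponent that does not depend on the dimension. This exponent equals $1/2$ exactly when $p\le p_*$. The dimension instead determines when convergence begins: the empirical measure needs $(1+K^2/\sigma^2)^{d/2+o(d)}$ samples, and so does every other method when $K^2>(e-1)\sigma^2$.

**Future work.** We have not determined the power of $\log n$ in Theorem 2 when $p\ge p_*$. For $p>1$ and $d$ proportional to $\log n$, we obtain the threshold but not the exact decay beyond it. The exact minimax threshold for $s\le e-1$ also remains open.

## Appendix A. Proof of the Exact Exponent

### A.1 Notation and basic facts

Write $\kappa=1/s$ and $L=\log n$. Let $\gamma=\gamma_1$ have density $\phi$, and let $Z\sim\gamma$ be independent of everything else. Put $\mu=P*\gamma$ and $\mu_n=P_n*\gamma$, and identify smoothed measures with their densities. The norm $\|\cdot\|_1$ is the total mass of the variation of a signed measure.

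If $X\sim P\in\mathcal G$ is centered, then for $0\le t<\kappa$,
$$\mathbb Ee^{t|X|^2/2}=\mathbb Ee^{\sqrt t\langle Z,X\rangle}\le(1-ts)^{-d/2},\tag{1}$$
with equality for $N(0,sI)$. Consequently $\mathbb E|X|^2\le sd$. Applying the same bound to $X+Z$ gives
$$M_\ell(\mu):=\Big(\int|y|^\ell\,d\mu\Big)^{1/\ell}\le C\sqrt{d+\ell}\qquad(\ell\ge1).\tag{2}$$

For a $1$-Lipschitz function $f$ and $\eta>0$, every coupling must move the mass in the following bracket by at least $\eta$. Hence
$$W_p^p(\nu,\nu')\ge\eta^p\big[\nu'(f\ge a+\eta)-\nu(f>a)\big].\tag{3}$$

The *completion* of a measure $\nu$ of mass at most one is $\nu+(1-\nu(\mathbb R^d))\delta_0$.

**Lemma 1.** Let $\nu$ be a symmetric nonnegative measure with $\int e^{\langle t,x\rangle}d\nu\le e^{s|t|^2/2-1}$ for all $t$. Then its completion belongs to $\mathcal G$.

*Proof.* The completion is centered, with moment generating function $1+\psi(t)$, where $\psi(t)=\int(\cosh\langle t,x\rangle-1)\,d\nu$. Put $a=s|t|^2/2$. If $a\ge1$, then $1+\psi(t)\le1+e^{a-1}\le e^a$. If $0<a<1$, the power series of $\cosh$ gives $\psi(t)\le a\,\psi(t/\sqrt a)\le a$. ∎

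The next inequality is known [13], and is also the starting point of [3].

**Lemma 2.** Let $r>1$, and let $\mu,\nu$ be positive probability densities with finite $r$-th moments. If $\nu-\mu=-\operatorname{div}J$, then
$$W_r(\mu,\nu)\le r\|J\|_*,\qquad\text{where}\quad\|J\|_*=\Big(\int|J|^r\mu^{1-r}\Big)^{1/r}.$$

*Proof.* The curve $\mu_t=(1-t)\mu+t\nu$ solves the continuity equation with velocity $v_t=J/\mu_t$. Such a curve satisfies $W_r(\mu,\nu)\le\int_0^1\|v_t\|_{L^r(\mu_t)}dt$ [12, Theorem 8.3.1]. Since $\mu_t\ge(1-t)\mu$, the integrand is at most $(1-t)^{1/r-1}\|J\|_*$. ∎

### A.2 The parametric upper bound

Define
$$r(k)=\frac{(1+k)^2}{1+k^2}\quad(0<k\le1),\qquad r(k)=\frac{(1+k)^2}{2k}\quad(k\ge1).$$
This function is increasing and $2$-Lipschitz, and $r(\kappa)=p_*$.

**Lemma 3.** Let $r=r(k)$ and $\beta=1-1/r$. For $t\in[0,1]$, put $u=\min\{t,\frac{1+k}{1+k^2}\}$. Then
$$2\beta\big[u(1-u)+r(t-u)^2\big]\le k(1-2\beta u),\qquad1-2\beta u\ge\Big(\frac{1-k}{1+k}\Big)^2.$$

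*Proof.* The first claim says that $H:=u(1+k-u)+r(t-u)^2$ is at most $k/(2\beta)$.

If $k\le1$, then $u=t$ and $\beta=2k/(1+k)^2$. Thus $H\le(1+k)^2/4=k/(2\beta)$. Also, $1-2\beta u\ge1-2\beta=(1-k)^2/(1+k)^2$.

If $k\ge1$, then $\beta=(1+k^2)/(1+k)^2$, and $H$ increases with $t$. At $t=1$,
$$H=\frac{(1+k)^2k^2}{(1+k^2)^2}+\frac{(1+k)^2k(k-1)^2}{2(1+k^2)^2}=\frac{k(1+k)^2}{2(1+k^2)}=\frac k{2\beta}.$$
Finally, $1-2\beta u\ge(k-1)/(k+1)$, which is at least its own square. ∎

Let $\delta_0=\min\{1/2,\kappa/2\}$ if $\kappa\le1$, and $\delta_0=\min\{1/2,(\kappa-1)/2\}$ otherwise.

**Proposition 1.** For $0<\delta\le\delta_0$ and $r=r(\kappa-\delta)$, we have $\mathcal E_r\le\delta^{-Cd}n^{-1/2}$, where $C$ depends only on $s$.

*Proof.* Constants in this proof depend only on $s$. By translation, assume that $P$ is centered. Put $k=\kappa-\delta$, so that $|1-k|\ge\delta$.

*Step 1: a flux.* The vector field
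$$J_x(y)=x\int_0^1\phi(y-tx)\,dt$$
satisfies $-\operatorname{div}J_x=\phi(\cdot-x)-\phi$. Lemma 2 therefore applies to $\mu$ and $\mu_n$, with $J=\int J_x\,d(P_n-P)(x)$.

*Step 2: localization.* Let $0<\varepsilon\le1/(16p_*)$, to be chosen below. Partition $\mathbb R^d$ into cubes $Q_z$ of side $\sqrt\varepsilon$, centered at the points $z\in\sqrt\varepsilon\,\mathbb Z^d$. Put $q_z=P(Q_z)$ and discard the cubes of mass zero.

Whenever $|v'|^2\le\varepsilon d/4$,
$$\big||v+v'|^2-|v|^2\big|\le\varepsilon|v|^2+d/2.\tag{4}$$
Hence, for $x\in Q_z$ and $t\in[0,1]$,
$$\omega_z(y)^{-1}\le\frac{\phi(y-tx)}{\phi(y-tz)}\le\omega_z(y):=e^{\varepsilon|y|^2+\varepsilon|z|^2+d/4}.\tag{5}$$
In particular, for every $x\in Q_z$,
$$|J_x(y)|\le F_z(y):=(|z|+\sqrt d)\,\omega_z(y)\int_0^1\phi(y-tz)\,dt.$$

Let $J^z=\int_{Q_z}J_x\,d(P_n-P)$, and let $N_z$ count the samples in $Q_z$. For independent signs $\epsilon_i$, Khintchine's inequality in Euclidean space states that
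$$\Big(\mathbb E\big|\textstyle\sum_i\epsilon_iv_i\big|^r\Big)^{1/r}\le\sqrt r\,\Big(\textstyle\sum_i|v_i|^2\Big)^{1/2}.$$
Symmetrize, and apply this inequality at each $y$, conditionally on the sample. This gives
$$\mathbb E\|J^z\|_*\le\frac{2\sqrt r}{n}\,\mathbb E\sqrt{N_z}\;\|F_z\|_*\le2\sqrt{\frac{rq_z}{n}}\,\|F_z\|_*.$$
Therefore
$$\sqrt n\;\mathbb EW_r(\mu_n,\mu)\le C\sum_z\sqrt{q_z}\,\|F_z\|_*.\tag{6}$$

*Step 3: the density along a segment.* Jensen's inequality gives $\mu(y)\ge e^{-sd/2}\phi(y)$. By (5), also $\mu(y)\ge q_z\phi(y-z)/\omega_z(y)$. Taking a weighted geometric mean, for any $u\in[0,1]$,
$$\mu(y)\ge e^{-sd/2}\,\omega_z(y)^{-1}\,q_z^u\,e^{-u(1-u)|z|^2/2}\,\phi(y-uz).$$
Given $t$, choose $u$ as in Lemma 3, and put $v=u+r(t-u)\in[0,r]$. Completing the square,
$$\phi(y-tz)^r\phi(y-uz)^{1-r}=e^{r(r-1)(t-u)^2|z|^2/2}\,\phi(y-vz).$$
Since $4r\varepsilon\le1/4$, we have $\int\omega_z(y)^{2r}\phi(y-vz)\,dy\le e^{Cd+C\varepsilon|z|^2}$. Using $r-1=\beta r$ and then Lemma 3,
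$$\begin{aligned}\sqrt{q_z}\,\|\omega_z\phi(\cdot-tz)\|_*
&\le e^{Cd+C\varepsilon|z|^2}\,q_z^{1/2-\beta u}\,e^{\beta[u(1-u)+r(t-u)^2]|z|^2/2}\\
&\le e^{Cd+C\varepsilon|z|^2}\big(q_ze^{k|z|^2/2}\big)^{(1-2\beta u)/2}.\end{aligned}\tag{7}$$

*Step 4: summation.* Apply (1) with parameter $\kappa-\delta/2$. Markov's inequality and (4) give
$$q_ze^{k|z|^2/2}\le(C/\delta)^d\,e^{-\delta|z|^2/4+C\varepsilon|z|^2}.$$
By Lemma 3, the outer exponent in (7) lies in $[c\delta^2,1/2]$. So (7) is at most $(C/\delta)^de^{-(c\delta^3-C\varepsilon)|z|^2}$, uniformly in $t$.

Choose $\varepsilon=c'\delta^3$ with $c'$ small enough. Minkowski's inequality in $t$ yields
$$\sqrt{q_z}\,\|F_z\|_*\le(C/\delta)^d(|z|+\sqrt d)\,e^{-2\varepsilon|z|^2}.$$
Finally,
$$\sum_z(|z|+\sqrt d)e^{-2\varepsilon|z|^2}\le(\varepsilon^{-1/2}+\sqrt d)(3/\varepsilon)^d.$$
Substituting in (6) proves the claim, since $\delta\le1/2$. ∎

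### A.3 Upper bounds in Theorem 2

If $p<p_*$, fix $\delta$ such that $r=r(\kappa-\delta)\ge p$, and use $W_p\le W_r$.

If $p\ge p_*$, take
$$\delta=\frac{\delta_0d}{d+L},\qquad r=r(\kappa-\delta),\qquad\ell=2p+L.$$
Define $\vartheta\in(0,1)$ by $1/p=\vartheta/r+(1-\vartheta)/\ell$, so that $\vartheta\ge r/p-r/\ell$. Hölder's inequality, applied to an optimal coupling for $W_r$, gives
$$W_p(\mu_n,\mu)\le W_r(\mu_n,\mu)^\vartheta\big(M_\ell(\mu_n)+M_\ell(\mu)\big)^{1-\vartheta}.$$
By Jensen's inequality, $\mathbb EM_\ell(\mu_n)\le M_\ell(\mu)$. A second use of Hölder's inequality, with (2) and Proposition 1, yields
$$\mathcal E_p\le C\sqrt{d+L}\;\delta^{-Cd}\,n^{-r/(2p)}.$$
Now $r\ge p_*-2\delta$ and $n^\delta\le e^d$. Also $\sqrt{d+L}\le(2+L/d)^d$. The stated bound follows. ∎

### A.4 Lower bounds in Theorem 2

Suppose $P_0,P_1\in\mathcal G$ and the total variation distance between their $n$-fold products is at most $1/2$. Le Cam's two-point argument with $Q=P_0$ gives
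$$\mathcal D_p\ge\tfrac14W_p^\sigma(P_0,P_1).$$
Taking $N(0,sI)$ and its translate by a vector of length $\sqrt{s/n}$ proves, for every $p$,
$$\mathcal D_p\ge c\,n^{-1/2}.\tag{8}$$

For the remaining bound, we may assume that $n$ is large, since (8) covers bounded $n$. Work on the first coordinate axis, with
$$P_i=(1-q_i)\delta_0+\tfrac{q_i}2(\delta_h+\delta_{-h}).$$
Rare distant atoms also underlie the lower bound of [6]. Put $u=e^{-\kappa h^2/2}$. Since $th\le\kappa h^2/2+st^2/2$, Lemma 1 shows that $P_i\in\mathcal G$ whenever $q_i\le u/3$.

Let $\mu_i$ be the first marginal of $P_i*\gamma$, and let $\bar\Phi$ be the standard normal tail. Put $a_0=(1+\kappa)h/2$ and $b=e^{-a_0^2/2}$. Note that $b=ue^{-(h-a_0)^2/2}$.

*Case $\kappa<1$.* Take $h^2=4L/(1+\kappa^2)$. Then $b=n^{-p_*/2}=\sqrt{u/n}\le u$. Set $q_0=u/6$ and $q_1=(u+b)/6$. We have
$$\chi^2(P_1\|P_0)=\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le\frac1{5n},$$
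so the two-point argument applies. Moreover,
$$\mu_1([a_0+1/h,\infty))-\mu_0((a_0,\infty))\ge\frac b{12}-\bar\Phi(a_0)-u\,\bar\Phi(h-a_0-1/h).$$
Both subtracted terms are $O(b/h)$. By (3), $W_p^\sigma(P_0,P_1)\ge c\,b^{1/p}/h$.

*Case $\kappa\ge1$.* Take $h^2=2L/\kappa$, so that $u=1/n$ and $b=n^{-p_*/2}$. Set $q_0=0$ and $q_1=1/(3n)$. The product laws are within $1/3$ in total variation.

Put $a=a_0+(\kappa+3)/h$. For $y\ge a$, the one-dimensional Gaussian density satisfies $\phi(y-h)\ge ne^{\kappa+3}\phi(y)$. Also $\bar\Phi(a+1/h)/\bar\Phi(a)\to e^{-(1+\kappa)/2}$. For large $n$, therefore,
$$\mu_1([a+1/h,\infty))\ge\tfrac16e^{\kappa+3}\,\bar\Phi(a+1/h)\ge2\bar\Phi(a).$$
Since $\mu_0((a,\infty))=\bar\Phi(a)\ge cb/h$, inequality (3) gives $W_p^\sigma(P_0,P_1)\ge c\,b^{1/p}/h^2$.

In both cases $h^2\le CL$, which completes the proof. ∎

## Appendix B. Proofs in High Dimension

### B.1 Upper bound in Theorem 3

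Assume that $P$ is centered. Fix $\lambda\in[1,2]$ and put
$$g_P(y)=\big(\mathbb E\,\phi(y-X)^\lambda\big)^{1/\lambda}.$$
Symmetrization and the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^\lambda}$ give
$$\mathbb E|\mu_n(y)-\mu(y)|\le\frac2n\,\mathbb E\Big(\sum_i\phi(y-X_i)^2\Big)^{1/2}\le2n^{1/\lambda-1}g_P(y).$$

Write $g$ for $g_P$ when $P=N(0,sI)$. A Gaussian integral, familiar from Sibson's information [14], gives
$$g(y)=\frac{e^{-|y|^2/(2(1+\lambda s))}}{(2\pi)^{d/2}(1+\lambda s)^{d/(2\lambda)}},\qquad G:=\int g=(1+\lambda s)^{\frac d2(1-1/\lambda)}.\tag{9}$$
The function $x\mapsto\int\phi(y-x)^\lambda g(y)^{1-\lambda}dy$ is a positive multiple of $e^{t|x|^2/2}$, where
$$t=\frac{\lambda(\lambda-1)}{1+\lambda^2s}\in[0,\kappa).$$
By (1), its expectation is largest for the Gaussian input. That is, $\int g_P^\lambda g^{1-\lambda}\le G$. Hölder's inequality then gives $\int g_P\le G$. Optimizing $\lambda$,
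$$\mathbb E\|\mu_n-\mu\|_1\le2\Psi.$$

For $\ell>p$, a maximal coupling and Hölder's inequality show that
$$W_p(\nu,\nu')\le\|\nu-\nu'\|_1^{1/p-1/\ell}\big(M_\ell(\nu)+M_\ell(\nu')\big).\tag{10}$$
Since $\mathbb EM_\ell(\mu_n)^\ell=M_\ell(\mu)^\ell$, it follows that
$$\mathbb EW_p(\mu_n,\mu)\le2M_\ell(\mu)\,(2\Psi)^{1/p-1/\ell}.$$
Take $\ell=2p+L$, and use (2) together with $\Psi\ge n^{-1/2}$. ∎

For later use, define
$$L_\lambda=\frac d2\Big[\log(1+\lambda s)+\frac{\lambda(\lambda-1)s}{1+\lambda s}\Big].$$
This function increases on $[1,2]$. The logarithm of the expression minimized in $\Psi$ has derivative $(L_\lambda-L)/\lambda^2$, which gives the three regimes of Section 3.1.

### B.2 Random sub-Gaussian mixtures

For a signed measure $\nu$ of mass zero, let $\|\nu\|_W$ be the supremum of $\int f\,d(\nu*\gamma)$ over $1$-Lipschitz functions $f$. Thus $\|P-Q\|_W=W_1^\sigma(P,Q)$. If $|f|\le1$, then $f*\gamma_\tau$ is $(1/\tau)$-Lipschitz, so
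$$\|\nu\|_W\ge\tau\,\big\|\nu*\gamma_{\sqrt{1+\tau^2}}\big\|_1.\tag{11}$$

The next lemma is a form of the usual no-free-lunch resampling argument.

**Lemma 4.** Let $\nu_1,\dots,\nu_{2n}$ be i.i.d. random probability measures with $\int|x|\,d\nu_j\le R$. Suppose $\Pi=\frac1{2n}\sum_j\nu_j$ belongs to $\mathcal G$ with probability at least $1-\zeta$. Then
$$\mathcal M_1\ge\frac\Delta4-2\zeta R,\qquad\text{where}\quad\Delta=\mathbb E\Big\|\frac1n\sum_{j\le n}(\nu_j-\nu_{n+j})\Big\|_W.$$

*Proof.* Generate each observation by choosing a uniform index and sampling from that component. At least $n$ indices are unused. Resample the first $n$ unused components to obtain $\Pi'$. The data have the same joint law with $\Pi'$ as with $\Pi$.

On the event that both mixtures belong to $\mathcal G$, apply the triangle inequality through an arbitrary estimator. Off this event, use $\|\Pi-\Pi'\|_W\le2R$. This gives $\Delta/2=\mathbb E\|\Pi-\Pi'\|_W\le2\mathcal M_1+4\zeta R$. ∎

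**Lemma 5.** Let $U_1,\dots,U_m$ be i.i.d. $N(0,sI)$, and let $R>0$. Put
$$\xi_j=\tfrac12\mathbf 1_{|U_j|\le R}\,(\delta_{U_j}+\delta_{-U_j}),\qquad\eta=\frac{e^{R^2/(2s)}}m,$$
$$B=10+5\eta\big[d\log(1+2R/\sqrt s)+\log m\big].$$
With probability at least $1-1/m$, the completion of $\frac1{Bm}\sum_jw_j\xi_j$ belongs to $\mathcal G$ for every $w\in[0,1]^m$.

*Proof.* Let
$$F(z)=\frac1m\sum_j\mathbf 1_{|U_j|\le R}\;e^{(|U_j|^2-|U_j-z|^2)/(2s)}.$$
The moment generating function of $\frac1m\sum_j\xi_j$ is $e^{s|t|^2/2}(F(st)+F(-st))/2$. By Lemma 1, it suffices to prove $\sup F\le B/e$.

For fixed $z$, the summands are independent and lie in $[0,\eta]$, and $\mathbb EF(z)\le1$. Hence $\mathbb Ee^{F(z)/\eta}\le e^{(e-1)/\eta}$, and $\mathbb P(F(z)>2+\eta v)\le e^{-v}$.

If $F$ is not identically zero, it has a global maximizer $z_*$ in the ball of radius $R$, because projecting onto this ball increases every summand. The function $\log F(z)+|z|^2/(2s)$ is convex and $\nabla F(z_*)=0$. Therefore
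$$F(z)\ge F(z_*)\,e^{-|z-z_*|^2/(2s)}.$$
The ball has a $\sqrt s$-net of size at most $(1+2R/\sqrt s)^d$. A union bound over this net gives $\sup F\le e^{1/2}B/5\le B/e$ with the stated probability. ∎

### B.3 Lower bounds in Theorem 3

**Lemma 6.** Let $U_j$ be i.i.d. $N(0,sI)$, and assume $L\ge L_1$. Take $R=\infty$, or take $R^2=2s\log(2n)$ if $s>e-1$. For $d\ge d_0(s)$,
$$S:=\frac1n\int\mathbb E\Big(\sum_{j\le n}\mathbf 1_{|U_j|\le R}\,\phi(y-U_j)^2\Big)^{1/2}dy\ge\frac{c\,\Psi}{\sqrt d}.$$
The constants $c$ and $d_0$ are locally uniform in $s$.

*Proof.* If $L\le L_2$, choose $\lambda$ with $L_\lambda=L$. Otherwise take $\lambda=2$. With $g,G$ as in (9), put
$$w(x,y)=\lambda\log\frac{\phi(y-x)}{g(y)}.$$
Define a law $T$ as follows. The variable $y$ has density $g/G$. Given $y$, the variable $x$ has density $e^{w(x,y)}$ with respect to $N(0,sI)$. Explicitly,
$$y\sim N(0,(1+\lambda s)I),\qquad x\mid y\sim N\Big(\frac{\lambda s\,y}{1+\lambda s},\frac{s\,I}{1+\lambda s}\Big).$$
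The formula for the relative entropy of Gaussians gives
$$\mathbb E_Tw=\tfrac12\big[\mathbb E_T|x|^2/s-d+d\log(1+\lambda s)\big]=L_\lambda.\tag{12}$$

Under $T$, the variable $w$ is a sum of $d$ i.i.d. nonconstant quadratic polynomials of a nondegenerate Gaussian pair. Their variances are bounded above and below, and their third absolute moments are bounded, uniformly in $\lambda\in[1,2]$. By the Berry–Esseen theorem, there is a constant $C_0$ such that, for large $d$,
$$T(|w-L_\lambda|\le C_0)\ge2/\sqrt d.$$
If $R$ is finite, then $s>e-1$, and (12) gives $\mathbb E_T|x|^2/s\le2L-cd$. Chebyshev's inequality yields $T(|x|>R)\le C/d$. In either case, the set
$$A=\{|w-L_\lambda|\le C_0,\ |x|\le R\}$$
satisfies $T(A)\ge1/\sqrt d$ for large $d$.

Fix $y$, and let $N$ count the indices $j\le n$ with $(U_j,y)\in A$. For each such index, $\phi(y-U_j)\ge c\,g(y)e^{L_\lambda/\lambda}$. The variable $N$ is binomial, with mean $M\ge c\,e^{L-L_\lambda}T(A\mid y)$. By Hölder's inequality and $L\ge L_\lambda$,
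$$\mathbb E\sqrt N\ge\frac{M^{3/2}}{(\mathbb EN^2)^{1/2}}\ge\frac M{\sqrt{1+M}}\ge c\,e^{(L-L_\lambda)/2}\,T(A\mid y).$$
Integrating in $y$,
$$S\ge\frac{cG}{n}\,e^{L_\lambda/\lambda+(L-L_\lambda)/2}\,T(A).$$
For both choices of $\lambda$, the exponential equals $n^{1/\lambda}$. Since $Gn^{1/\lambda-1}\ge\Psi$, the lemma follows. ∎

*Reductions.* If $d$ is bounded, then $\Psi\le Cn^{-1/2}$ and (8) suffices. So assume that $d$ is large. We use (11) with $\tau=d^{-1/2}$. After rescaling the noise to unit variance, this replaces $s$ by $s'=s/(1+1/d)$. The corresponding quantity $\Psi'$ satisfies $\Psi'\ge e^{-1/4}\Psi$. If $s>e-1$, then also $s'>e-1$.

Both $\mathcal M_1$ and $\mathcal E_1$ are nonincreasing in $n$. For $\mathcal E_1$, this holds because $P_{n+1}$ is the average of its leave-one-out empirical measures. At $n=\lceil(1+s')^{d/2}\rceil$, we have $\Psi'\ge2^{-1/2}$ and $\log n\le Cd$, while $\Psi\le1$ always. It is therefore enough to treat $n\ge(1+s')^{d/2}$, where Lemma 6 applies with $s'$.

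*The empirical measure.* Take $P=N(0,sI)$, and define $\Delta$ as in Lemma 4 with $\nu_j=\delta_{U_j}$. The triangle inequality gives $\mathcal E_1\ge\Delta/2$. Insert independent signs $\epsilon_j$ and average out the second sample. With $\bar\nu=\mathbb E\nu_1$, inequality (11) gives
$$\Delta\ge\frac1{\sqrt d}\,\mathbb E\Big\|\frac1n\sum_{j\le n}\epsilon_j(\nu_j-\bar\nu)*\gamma_{\sqrt{1+1/d}}\Big\|_1.\tag{13}$$
Removing $\bar\nu$ changes the expected norm by at most $n^{-1/2}$. Apply Khintchine's lower bound $\mathbb E|\sum_j\epsilon_ja_j|\ge(\frac12\sum_ja_j^2)^{1/2}$ at each $y$, followed by Lemma 6. We obtain
$$\mathcal E_1\ge c\,\Psi/d-Cn^{-1/2}.$$
Combining this with (8) gives $\mathcal E_1\ge c\,\Psi/d$.

*Arbitrary estimators.* Let $s>e-1$. Apply Lemma 5 with $m=2n$ and $R^2=2s\log(2n)$. Then $\eta=1$ and $B\le C(d+L)^2$. Let $\nu_j$ be the completion of $\xi_j/B$. Lemma 4 applies with $\zeta=1/(2n)$.

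Inequality (13) holds for these measures too. Removing $\bar\nu$ and the atoms at the origin changes the expected norm by at most $2n^{-1/2}$. Khintchine's lower bound and Lemma 6 now give
$$\Delta\ge\frac{c\,\Psi}{Bd}-2n^{-1/2}.$$
Since $\zeta R\le Cn^{-1/2}$, Lemma 4 and (8) yield $\mathcal M_1\ge c\,\Psi/(d+L)^3$. ∎

### B.4 Proof of Theorem 4

If $\rho>\frac12\log(1+s)$, choosing $\lambda>1$ close to one gives $\Psi\le e^{-cd}$. The first claim follows from Theorem 3.

Now let $\rho<\rho'<\frac12\log(1+s)$ and $m=\lceil e^{\rho'd}\rceil$. When $s>e-1$, choose $\rho'>1/2$. Fix numbers
$$\sqrt{(1+s)(1-e^{-2\rho'})}<b_0<b_1<\sqrt s.$$

*Separation.* Let $U_1,\dots,U_m$ be i.i.d. $N(0,sI)$, and put $f_j(y)=|\langle y,U_j\rangle|/|U_j|$. With probability tending to one,
$$f_1(U_1+Z)\ge b_1\sqrt d.\tag{14}$$
A uniform unit vector $\theta$ satisfies $\mathbb P(|\theta_1|\ge b)\le(1-b^2)^{(d-1)/2}$. Indeed, $\theta_1^2$ is $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$.

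Let $I\subset[m]$, and let $Y\sim N(0,vI_d)$ with $v\le1+s$ be independent of $(U_j)_{j\in I}$. Concentration of $|Y|$ and a union bound show that, with probability tending to one,
$$\max_{j\in I}f_j(Y)\le b_0\sqrt d.\tag{15}$$

*The empirical measure.* Take $P=N(0,sI)$ with sample $U_1,\dots,U_n$. Apply (3) with $p=1$ and $f=\max_{j\le n}f_j$. By (14) and (15),
$$\mathcal E_p\ge\mathcal E_1\ge(b_1-b_0-o(1))\sqrt d.$$

*Estimating a distance.* Assume $s>e-1$. We use moment matching, following [15] and its application to transport in [16].

Apply Lemma 5 with $R^2=(\rho'+\frac12)sd$. Then $\mathbb P(|U_1|>R)\to0$ and $\eta\le e^{-cd}$, so $B\in[10,11]$ for large $d$. By (14), (15) and Markov's inequality, we can fix $U_1,\dots,U_m$ such that the conclusion of Lemma 5 holds, and such that the following events have probability $1-o(1)$ over $Z$ and a uniform index $j$:
$$|U_j|\le R,\qquad f_j(U_j+Z)\ge b_1\sqrt d,$$
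$$\max_{i\ne j}f_i(U_j+Z)\le b_0\sqrt d,\qquad\max_if_i(Z)\le b_0\sqrt d.$$
By symmetry, the same holds with $-U_j$ in place of $U_j$.

For $v\in[-1,1]^m$, let $P_v\in\mathcal G$ be the completion of $\frac1{2Bm}\sum_j(1+v_j)\xi_j$. Take $Q=P_0$. Uniformly in $v$,
$$\frac{c_1}m\sum_j(v_j)_+-o(1)\le\Big(\frac{W_p^\sigma(P_v,Q)}{\sqrt d}\Big)^p\le\frac{C_1}m\sum_j|v_j|.\tag{16}$$
For the upper bound, move the excess masses between the atoms and the origin, then add common noise. For the lower bound, apply (3) to $f=\max_{j:v_j>0}f_j$. Up to $o(1)$, the smoothed law of $P_v$ gives $\{f\ge b_1\sqrt d\}$ mass at least $\frac1{2Bm}\sum_{v_j>0}(1+v_j)$. Up to $o(1)$, the smoothed law of $Q$ gives $\{f>b_0\sqrt d\}$ mass at most $\frac1{2Bm}\sum_{v_j>0}1$.

Fix an integer $k\ge1$ with $(k+1)(\rho'-\rho)>\rho'$. For $a\in(0,1)$, let $\Lambda$ be the signed measure on $\{0,1/k,\dots,1\}$ whose moments of orders $0,\dots,k$ equal those of $\delta_a+\delta_{-a}-2\delta_0$. These moments are at most $2a^2$ in absolute value. Inverting the Vandermonde matrix gives $\|\Lambda\|_1\le C_ka^2$. The probability measures
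$$\pi_0\propto2\delta_0+\Lambda^+,\qquad\pi_1\propto\delta_a+\delta_{-a}+\Lambda^-$$
share their first $k$ moments. For small $a$, they satisfy $\mathbb E_{\pi_0}|V|\le C_ka^2$ and $\mathbb E_{\pi_1}V_+\ge a/3$.

Fix such an $a$ with $c_1a/3>2C_1C_ka^2$. By (16) and the law of large numbers, under the two priors $\pi_0^{\otimes m}$ and $\pi_1^{\otimes m}$, the distance $W_p^\sigma(P_v,Q)$ lies with probability $1-o(1)$ in two intervals separated by $c\sqrt d$.

It remains to compare the two laws of the data. With the other coordinates fixed, $P_v$ is a probability measure plus $v_j$ times a signed measure of norm at most $1/m$. So $P_v^{\otimes n}$ is a polynomial in $v_j$, whose coefficient of degree $l$ has norm at most $(n/m)^l$. Change the priors one coordinate at a time. The terms of degree at most $k$ cancel, and the two mixtures differ in norm by at most
$$2m\sum_{l>k}(n/m)^l=o(1).$$
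Any test between the priors therefore has average error at least $1/2-o(1)$. Thresholding an estimator of the distance gives such a test, so $\mathcal D_p\ge c\sqrt d$. ∎

### B.5 Proof of Theorem 5

*Lower bound.* Let $\nu_j=N(0,s\operatorname{diag}(b_j))$, where the $b_j$ are independent and uniform on $\{0,1\}^d$. Every mixture of these laws belongs to $\mathcal G$, so Lemma 4 applies with $\zeta=0$.

Let $h_j$ be the density of $\nu_j*\gamma_{\sqrt2}$. The Hellinger affinity of $N(0,2)$ and $N(0,2+s)$ is
$$a=\Big(1-\frac{s^2}{(4+s)^2}\Big)^{1/4}\le1-\frac{s^2}{4(4+s)^2}.$$
Write $\bar h$ and $\bar h'$ for the averages of the first and last $n$ densities. Then
$$\mathbb E\int\sqrt{\bar h\bar h'}\le\frac1n\sum_{i,j\le n}\mathbb E\int\sqrt{h_ih_{n+j}}=n\Big(\frac{1+a}2\Big)^d\le\frac12.$$
By (11) with $\tau=1$,
$$\Delta\ge\mathbb E\|\bar h-\bar h'\|_1\ge2-2\,\mathbb E\int\sqrt{\bar h\bar h'}\ge1.$$
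Hence $\mathcal M_p\ge\mathcal M_1\ge1/4$.

*Upper bound.* Split the sample into two halves, and translate by the empirical mean of the first half. This translation is undone at the end. Conditionally on the first half, the remaining observations have a law $P\in\mathcal G$ with mean $\theta$, where $\mathbb E|\theta|^2\le3sd/n$.

Suppose first that $|\theta|\le1$. Since $|X|^2\le\frac43|X-\theta|^2+4$ and $8s^2\le1/2$, inequality (1) gives
$$\mathbb Ee^{3s|X|^2}\le C(1-8s^2)^{-d/2}\le Ce^{8s^2d}.$$
For an independent copy $X'$, sub-Gaussianity and $2\langle\theta,X\rangle\le s|X|^2+1/s$ then give
$$\mathbb Ee^{2\langle X,X'\rangle}\le\mathbb Ee^{2\langle\theta,X\rangle+2s|X|^2}\le Ce^{8s^2d}.$$

We use the Hermite expansion of Gaussian mixtures, as in [17]. Let $e_x^{(j)}$ be the degree-$j$ Hermite component of $\phi(\cdot-x)/\phi$ in $L^2(\gamma)$. Different degrees are orthogonal, and
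$$\langle e_x^{(j)},e_{x'}^{(j)}\rangle=\langle x,x'\rangle^j/j!.$$
Put $k=\lceil16s^2d\rceil$. Estimate $f=\mu/\phi$ by the average $\hat f$ of $\sum_{j\le k}e_{X_i}^{(j)}$ over the second half of the sample. The numbers $\mathbb E\langle X,X'\rangle^j$ are nonnegative, so
$$\begin{aligned}\mathbb E\|\hat f-f\|_{L^2(\gamma)}^2
&\le\sum_{j>k}\frac{\mathbb E\langle X,X'\rangle^j}{j!}+\frac3n\sum_{j\le k}\frac{\mathbb E|X|^{2j}}{j!}\\
&\le2^{-k}\,\mathbb Ee^{2\langle X,X'\rangle}+\frac{3s^{-k}}n\,\mathbb Ee^{s|X|^2}\le Ce^{-3s^2d}.\end{aligned}$$
The last step uses the assumption on $n$, together with $16\log2>11$ and $9\log(1/s)>11$.

Consider the smoothed members of $\mathcal G$ whose mean lies in the unit ball. From a countable $L^1$-dense subset of this family, choose $\hat\mu$ whose distance to $\hat f\phi$ is within $1/n$ of the infimum. Then
$$\|\hat\mu-\mu\|_1\le2\|\hat f-f\|_{L^2(\gamma)}+1/n.$$
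By (2) and (10) with $\ell=2p$, the conditional expected error in $W_p$ is at most $Ce^{-cd}$.

If $|\theta|>1$, then $W_p(\hat\mu,\mu)\le C\sqrt d+|\theta|\le C\sqrt d\,|\theta|^2$. This event contributes at most $Cd^{3/2}/n\le Ce^{-cd}$ to the risk. ∎
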